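\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Slope Consistency of Weighted Quasi-Maximum Likelihood\\ for Binary Choice Models without Linearity in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-maximum likelihood estimator (QMLE) of a binary choice model converges to a multiple of the true slope if the covariates have a linear conditional mean given the index. We remove this condition by weighting. Under Manski's support conditions, which allow discrete covariates, we construct weights from the covariates alone that make the logit or probit QMLE slope consistent for every error independent of the covariates. No density is estimated, and no smoothness or moment condition is imposed on the covariates or the error. If the covariate law dominates an elliptical law with a square-integrable density ratio, weights of the same kind give $\sqrt n$ asymptotic normality, and this domination is necessary for consistency with regular weights. With discrete covariates, iterated weighting gives $\sqrt n$ asymptotic normality under a tail condition. We also correct the theorem of \cite{cpy-25}: under its assumptions the limiting multiple can be negative, and we determine its sign.
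\end{abstract}

\section{Introduction}

Logit and probit likelihoods are routinely fitted to binary choice models (BCMs) whose error distribution is unknown. The result is a quasi-maximum likelihood estimator (QMLE), and the basic question is whether it recovers the slope up to a positive factor. Other estimators do so, but they replace the concave likelihood with a different criterion.\footnote{See, e.g., \cite{manski-85}, \cite{han-87}, \cite{ichimura-93} and \cite{klein-spady-93}.}

Following \cite{ruud-83} and \cite{li-duan-89}, \citet[Theorem~3.3]{cpy-25} state that the QMLE is slope consistent in a BCM identified as in \cite{manski-85}, under two further conditions. The first is \emph{index dependence}: the law of the error given the covariates $X$ depends only on the index $V=\alpha_0+X'\beta_0$. The second is \emph{linearity in expectation}: $\E(X|V)$ is affine in $V$. Linearity is retained by \cite{cpy-26} for the support vector machine, and in the primitive conditions of \cite{llsw-26} for concave surrogates of the maximum score criterion. It is a severe restriction, which typically fails with skewed or dummy covariates.

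The known remedy is to reweight the sample. \cite{ruud-86} and \cite{newey-ruud-05} divide an elliptical density by a kernel estimate of the density of $X$. This requires jointly continuous covariates and, for the $\sqrt n$ theory, a smooth density. \cite{cook-nachtsheim-94} propose Voronoi weights with the same aim of producing an elliptical design.

In this paper we choose weights by a convex program that matches the weighted sample to a target on intersections of half-spaces. Our main result, Theorem~\ref{main}, shows that linearity in expectation can then be dropped. The covariates need only satisfy Manski's support conditions, the weights do not use the outcomes, and the error may have any distribution independent of $X$ that keeps choice probabilities in $(0,1)$. Index heteroskedasticity is allowed if the choice probability has bounded variation and limits zero and one. We then establish $\sqrt n$ asymptotic normality without smoothness of the covariate or error distribution (Theorems~\ref{normal} and~\ref{iterated}), and characterize the designs for which regular weights can work (Theorem~\ref{necessary}).

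Along the way we find that the theorem of \cite{cpy-25} is not correct as stated. The limit of the unweighted slope is $c_\ast\beta_0$, but $c_\ast$ has the sign of $\cov(V,Y)$, which their assumptions do not determine. Theorem~\ref{sign} gives the exact statement. It also shows that linearity cannot be dropped without weighting.

Two ideas are borrowed. Minimizing worst-case imbalance plus a variance penalty comes from the literature on covariate balancing; see \cite{hmz-19} and \cite{hirshberg-wager-21}. Flattening the conditional distribution of one continuous covariate underlies the special regressor estimator of \cite{lewbel-00}, which divides by that conditional density.

Section~\ref{section-preliminaries} sets up the model and treats the unweighted QMLE. Section~\ref{section-consistency} constructs the weights and gives the main theorem. Section~\ref{section-normality} develops the $\sqrt n$ theory, and Section~\ref{section-conclusion} concludes. The Appendix contains the proofs.

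\section{Preliminaries}\label{section-preliminaries}

We observe $n$ independent copies of $(Y,X)$, where $X\in\R^m$ has law $P$ and
\[
Y=\sgn(V-U),\qquad V=\alpha_0+X'\beta_0,
\]
with $\sgn(0)=1$. Put $D=1\{Y=1\}$, $\tilde x=(1,x')'$ and $\theta=(\alpha,\beta')'$. We write $P_n$ for the empirical law of the covariates, $\nu h$ for $\int h\,d\nu$, and $\E_\sigma$ for expectation when $X$ has law $\sigma$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

\begin{assumption}\label{index}
$\beta_0\ne0$, and $\mathbb P\{Y=1|X\}=\Pi(V)$ for a measurable $\Pi:\R\to(0,1)$.
\end{assumption}

\noindent
This is all that we use of index dependence. If $U$ is independent of $X$, then $\Pi$ is its distribution function.

Given a working distribution function $F$, let
\[
\ell(y,z)=y\log F(z)+(1-y)\log\big(1-F(z)\big),\qquad y\in[0,1],\ z\in\R .
\]
For weights $\omega_1,\dots,\omega_n\ge0$, the \emph{weighted QMLE} $\hat\theta=(\hat\alpha,\hat\beta')'$ is a maximizer of
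\begin{equation}\label{qn}
Q_n(\theta)=\frac1n\sum_{i=1}^n\omega_i\,\ell(D_i,\tilde X_i'\theta)
\end{equation}
over $\R^{m+1}$, defined arbitrarily if there is none. We call it \emph{slope consistent} if $\hat\beta/|\hat\beta|\to_p\beta_0/|\beta_0|$.

\begin{assumption}\label{link}
(a) $F$ is differentiable with values in $(0,1)$, and $\log F$ and $\log(1-F)$ are strictly concave. (b) Their second derivatives exist and are continuous, negative and bounded.
\end{assumption}

\noindent
Logit and probit satisfy both parts. Part (b) is somewhat stronger than the condition on $F$ in \cite{cpy-25}, and is not used in this section. With dots denoting derivatives in $z$, we have
\[
\dot\ell(y,z)=a(z)\big(y-F(z)\big),\qquad a=\frac{F'}{F(1-F)},
\]
and $a$ is continuous and positive by part (a).

For a law $\sigma$ of the covariates, let $Q_\sigma(\theta)=\E_\sigma\,\ell(\Pi(V),\tilde X'\theta)$. We repeatedly use Theorem~2.7 of \cite{newey-mcfadden-94}: if concave random functions on $\R^{m+1}$ converge pointwise in probability to a function with a unique maximizer, then their maximizers exist with probability tending to one and converge to it in probability. We refer to this as the \emph{concavity theorem}. It shows that the unweighted QMLE converges to the vector $\theta_P$ of the next result.

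\begin{theorem}\label{sign}
Let Assumptions \ref{index} and \ref{link}(a) hold. Let $\sigma$ be a law that is not carried by an affine hyperplane and makes $\ell(0,\tilde x'\theta)$ and $\ell(1,\tilde x'\theta)$ integrable for all $\theta$.
\begin{enumerate}
\item[(a)] $Q_\sigma$ has a unique maximizer $\theta_\sigma=(\alpha_\sigma,\beta_\sigma')'$.
\item[(b)] If $\E_\sigma(X|V)$ is affine in $V$, then $\theta_\sigma=(c_\ast\alpha_0+r_\ast,c_\ast\beta_0')'$ for some $c_\ast,r_\ast\in\R$, and $c_\ast$ is positive, zero or negative according as $\kappa_\sigma=\cov_\sigma(V,\Pi(V))$ is.
\item[(c)] Conversely, fix $(\alpha_0,\beta_0)$. If $\beta_\sigma$ is a multiple of $\beta_0$ whenever $\Pi$ is a distribution function with a positive continuous density, then $\E_\sigma(X|V)$ is affine in $V$.
\end{enumerate}
\end{theorem}

\noindent
The proportionality in (b), and its proof by Jensen's inequality, go back to \cite{li-duan-89}. Part (c) is in the spirit of \cite{duan-li-91}, who relate the bias of least squares to the nonlinearity of $\E(X|V)$.

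A zero conditional median does not make $\kappa_P$ positive. Take
\begin{equation}\label{example}
X\sim N(0,I_m),\qquad V=5+X_m,\qquad U=(1+V^2)\varepsilon,
\end{equation}
with $\varepsilon$ standard normal and independent of $X$. For logit or probit, all assumptions of \citet[Theorem~3.3]{cpy-25} hold. Here $\Pi(v)=\Phi(v/(1+v^2))$, and integration by parts gives $\kappa_P=\E\,\Pi'(V)$, where
\[
\Pi'(v)=\varphi\Big(\frac v{1+v^2}\Big)\frac{1-v^2}{(1+v^2)^2}.
\]
This derivative is positive only on $(-1,1)$, where it is below $0.4$, and it is below $-0.009$ on $[4,6]$. Since $\mathbb P\{V<1\}<10^{-4}$ and $\mathbb P\{4\le V\le6\}>0.68$, we get $\kappa_P<0$. Thus the QMLE converges to a \emph{negative} multiple of $\beta_0$.\footnote{Step 2 in the proof of their Lemma 3.2 uses $\E(V|U\le V)>\E(V|U>V)$, which is equivalent to $\kappa_P>0$.}

Their conclusion is valid in two leading cases. If $\Pi$ is nondecreasing and $\Pi(V)$ is not constant, then $\kappa_P>0$; this covers independent errors. If $\E V=0$, their median restriction gives $\kappa_P=\E\,V(\Pi(V)-1/2)>0$; this is the centered case, also treated by \cite{llsw-26}.

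\section{Slope Consistency}\label{section-consistency}

From now on $m\ge2$. A \emph{target} consists of a Borel set $K\subset\R^m$ and a known kernel $N$, where each $N(x,\cdot)$ is a measure on $K$ of mass at most one. Put
\[
\nu=\int N(x,\cdot)\,dP(x),\qquad \nu_n=\frac1n\sum_{i=1}^nN(X_i,\cdot),
\]
and assume $\nu(K)>0$. A constant kernel prescribes the whole law of the covariates. A nonconstant kernel lets us change the law of one covariate while keeping the observed values of the others.

Let $\mathcal A$ be the class of sets $K\cap H_1\cap H_2\cap H_3$, where each $H_j$ is an open or closed half-space, the empty set, or $\R^m$. For $\omega\in[0,\infty)^n$ define
\[
\Delta_n(\omega)=\sup_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\omega_i1_A(X_i)-\nu_n(A)\Big|,
\qquad \|\omega\|_n^2=\frac1n\sum_{i=1}^n\omega_i^2 .
\]
The \emph{balancing weights} $\hat\omega$ are the unique solution of
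\begin{equation}\label{program}
\epsilon_n^2=\min_{\omega\in[0,\infty)^n}\Big\{\Delta_n(\omega)^2+\frac1n\|\omega\|_n^2\Big\}.
\end{equation}
They depend on the covariates only, and $\hat\omega_i=0$ if $X_i\notin K$.

The choice of $\mathcal A$ reflects the form of the likelihood, which is built from functions of single linear combinations of $x$. For $g:\R\to\R$, let $\|g\|_{\rm v}$ be the sum of its supremum norm and its total variation. If $h(x)=1_K(x)\prod_{j=1}^3g_j(b_j'x)$ with $b_j\in\R^m$, then
\begin{equation}\label{koksma}
\Big|\frac1n\sum_{i=1}^n\omega_ih(X_i)-\nu_nh\Big|\le\Delta_n(\omega)\prod_{j=1}^3\|g_j\|_{\rm v}.
\end{equation}
To see this, use the Jordan decomposition $g_j=g_j(-\infty)+g_j^+-g_j^-$ and write $g_j^\pm(b_j'x)=\int_0^{\sup g_j^\pm}1\{g_j^\pm(b_j'x)>y\}\,dy$. This represents $h$ as a signed mixture of indicators of sets in $\mathcal A$, with total mass at most $\prod_j\|g_j\|_{\rm v}$.

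\begin{lemma}\label{balance}
Suppose that $\nu$ has a density $u$ with respect to $P$. (a) Then $\epsilon_n\to0$ almost surely. (b) If also $Pu^2<\infty$, then
\[
\sqrt n\,\Delta_n(\hat\omega)\to_p0\quad\text{and}\quad\frac1n\sum_{i=1}^n\big(\hat\omega_i-u(X_i)\big)^2\to_p0 .
\]
\end{lemma}

\noindent
Results like part (b) are known for other balancing problems. \cite{hirshberg-wager-21} prove convergence of minimax weights to the density ratio, and \cite{hmz-19} prove that the bias is negligible when a ball of a reproducing kernel Hilbert space is balanced. We give a direct proof for the present problem.

Write $X=(W',Z)'$ with $Z=X_m$, and correspondingly $\beta_0=(\beta_{0,-m}',\beta_{0,m})'$.

\begin{assumption}\label{support}
(a) $\beta_{0,m}\ne0$, and $Z$ has an everywhere positive density $\tau(\cdot|W)$ given $W$. (b) $B\subset\R^{m-1}$ is a bounded Borel set with $p_B=\mathbb P\{W\in B\}>0$, and the law $G$ of $W$ given $W\in B$ has a nonsingular covariance matrix $\Sigma$.
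\end{assumption}

\noindent
These are the support conditions of \cite{manski-85} for a model with an intercept. If $W$ is not carried by an affine hyperplane, any large ball can serve as $B$. The law of $W$ is otherwise arbitrary and may be discrete.

\begin{assumption}\label{limits}
$\Pi$ has bounded variation, $\Pi(-\infty)=0$ and $\Pi(\infty)=1$.
\end{assumption}

\noindent
Assumption~\ref{limits} holds automatically when $U$ is independent of $X$.

Let $k(z)=\cos^2(\pi z/2)1\{|z|\le1\}$ and $k_s(z)=k(z/s)/s$, which are probability densities. For $s=1,2,\dots$ and $x=(w',z)'$, consider the target
\begin{equation}\label{wide}
K_s=B\times[-s,s],\qquad N_s(x,A)=1_B(w)\int1_A(w,t)\,k_s(t)\,dt .
\end{equation}
It makes $Z$ independent of $W$ and spreads it over $[-s,s]$. Let $\epsilon_n(s)$ be the corresponding value of $\epsilon_n$ in \eqref{program}. Let $s_n$ be the largest $s\le n$ with $\epsilon_n(s)\le e^{-s}$, or $1$ if there is no such $s$.

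\begin{theorem}\label{main}
Let Assumptions \ref{index}, \ref{link}, \ref{support} and \ref{limits} hold. Then the QMLE with the balancing weights for the target \eqref{wide} at $s=s_n$ satisfies
\[
\hat\beta/|\hat\beta|\to_p\beta_0/|\beta_0| .
\]
\end{theorem}

\noindent
The same weights work for every slope and every error distribution covered by the theorem. The targets \eqref{wide} do not in general satisfy linearity in expectation. For large $s$ the index is nearly independent of $W$, with an error of order $1/s$. This alone is not enough, because the fitted slope may itself shrink almost as fast as $1/s$. The proof shows that the error \emph{relative to} the fitted slope is controlled by the square root of the fitted loss, which tends to zero.

\section{Asymptotic Normality}\label{section-normality}

When the design contains an elliptical component, a fixed target suffices. By an elliptical law we mean an affine image of a spherically symmetric law.

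\begin{assumption}\label{dominate}
$\sigma$ is an elliptical law with bounded support $K$ and nonsingular covariance matrix, and it has a density $u$ with respect to $P$ such that $Pu^2<\infty$.
\end{assumption}

\noindent
For example, if $X$ has a density bounded away from zero on some ball, we may take $\sigma$ uniform on that ball. The density need not be continuous anywhere. Assumptions~\ref{support} and~\ref{limits} are not needed for the next result.

\begin{theorem}\label{normal}
Let Assumptions \ref{index}, \ref{link} and \ref{dominate} hold, and use the balancing weights for the target $N(x,\cdot)=\sigma$.
\begin{enumerate}
\item[(a)] $\hat\theta\to_p\theta_\sigma=(c_\ast\alpha_0+r_\ast,c_\ast\beta_0')'$, where $c_\ast$ is positive, zero or negative according as $\kappa_\sigma$ is.
\item[(b)] If $\Pi$ has bounded variation on bounded intervals, then
\[
\sqrt n(\hat\theta-\theta_\sigma)\to_dN\big(0,H^{-1}\Omega H^{-1}\big),
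\]
where, with $V_\ast=c_\ast V+r_\ast$,
\[
H=-\E_\sigma\,\ddot\ell(\Pi(V),V_\ast)\tilde X\tilde X',\qquad
\Omega=\E\,u(X)^2a(V_\ast)^2\,\Pi(V)\big(1-\Pi(V)\big)\tilde X\tilde X' .
\]
\item[(c)] $n^{-1}\sum_i\hat\omega_i^2\,\dot\ell(D_i,\tilde X_i'\hat\theta)^2\tilde X_i\tilde X_i'\to_p\Omega+\E\,u(X)^2\dot\ell(\Pi(V),V_\ast)^2\tilde X\tilde X'$, and $-\ddot Q_n(\hat\theta)\to_pH$.
\end{enumerate}
\end{theorem}

\noindent
The first limit in (c) is the score variance under the infeasible weights $u(X_i)$. So balancing is asymptotically at least as precise as weighting by the true density ratio, and the usual sandwich standard errors are conservative. In particular, when $P=\sigma$ the balanced QMLE is at least as precise as the unweighted one.

Assumption~\ref{dominate} is the weakest possible for weights of this kind. Call weights \emph{regular} if they are functions of $X_1,\dots,X_n$ and there are a compact set $K$ and a constant $C$ such that, with probability tending to one, $\omega_i=0$ whenever $X_i\notin K$, $\|\omega\|_n\le C$, and all eigenvalues of $n^{-1}\sum_i\omega_i\tilde X_i\tilde X_i'$ are at least $1/C$. The rule that produces the weights may depend on $P$.

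\begin{theorem}\label{necessary}
Let Assumption \ref{link} hold, and let $P$ be any law on $\R^m$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some $\sigma$ satisfies Assumption~\ref{dominate}.
\item[(ii)] Some regular weights make the QMLE slope consistent for all $\alpha_0$, all $\beta_0\ne0$, and all $U$ independent of $X$ with a positive continuous density.
\end{enumerate}
\end{theorem}

\noindent
A coordinate of a nondegenerate elliptical vector is never discrete when $m\ge2$. Hence no regular weights work for all such models if one covariate is discrete. This is why the target in Theorem~\ref{main} changes with $n$.

We can nevertheless reach the $\sqrt n$ rate with discrete covariates by letting the weights depend on a previous estimate. Under Assumption~\ref{support}, put $\gamma_0=\beta_{0,-m}/\beta_{0,m}$. Fix $\mu\in\R$, let $q$ be the $N(\mu,2)$ density, and let $\hat\omega$ be the balancing weights for
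\begin{equation}\label{gauss}
K=B\times\R,\qquad N(x,A)=1_B(w)\int1_A(w,t)\,q(t)\,dt .
\end{equation}
For $\gamma\in\R^{m-1}$, let $M_n(\gamma)$ be the ratio $\hat\beta_{-m}/\hat\beta_m$ from the QMLE with weights
\[
\hat\omega_i\,e_\gamma(X_i),\qquad e_\gamma(x)=\varphi(z+w'\gamma-\mu)/q(z).
\]
These weights make $Z+W'\gamma$ approximately normal and independent of $W$. The program \eqref{program} is solved once, for all $\gamma$. Let
\[
T=Z+W'\gamma_0-\mu,\qquad\Pi_0(t)=\Pi\big(\alpha_0+\beta_{0,m}(t+\mu)\big),\qquad W_c=W-\E(W|W\in B).
\]

\begin{assumption}\label{tail}
(a) $\Pi$ has bounded variation. (b) $\E\,1_B(W)q(Z)^2/\tau(Z|W)^2<\infty$. (c) $\int t\,\Pi_0(t)\varphi(t)\,dt\ne0$.
\end{assumption}

\noindent
Part (b) holds if $\tau(z|w)\ge\eta q(z)$ on $B\times\R$ for some $\eta>0$. Since the units of $Z$ are at our disposal, any Gaussian lower bound will do. Part (c) holds for every $\mu$ if $U$ is independent of $X$. In general the integral is the derivative in $\mu$ of a Gaussian convolution, hence analytic in $\mu$. So (c) fails only at isolated $\mu$, unless $\Pi$ is constant almost everywhere.

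\begin{theorem}\label{iterated}
Let Assumptions \ref{index}, \ref{link}, \ref{support} and \ref{tail} hold. Let $\tilde\gamma\to_p\gamma_0$, and let $\hat\gamma$ be the result of applying $M_n$ to $\tilde\gamma$ successively $\lceil\log_2n\rceil$ times. Then $\sqrt n(\hat\gamma-\gamma_0)\to_dN(0,\E\,\iota\iota')$, where
\[
\iota=\frac{1_B(W)\,\varphi(T)\,a(c_\ast T+r_\ast)\,\big(D-\Pi(V)\big)}{p_B\,c_\ast\lambda\,\tau(Z|W)}\,\Sigma^{-1}W_c ,
\]
the pair $(c_\ast,r_\ast)$ maximizes $\int\ell(\Pi_0(t),ct+r)\varphi(t)\,dt$, and $\lambda=-\int\ddot\ell(\Pi_0(t),c_\ast t+r_\ast)\varphi(t)\,dt$.
\end{theorem}

\noindent
No rate is required of $\tilde\gamma$, and it may be computed from the same sample. Under Assumption~\ref{limits}, Theorem~\ref{main} supplies both $\tilde\gamma$ and the sign of $\beta_{0,m}$, so every estimation step is a weighted QMLE. For median-restricted models outside Assumption~\ref{limits}, such as \eqref{example}, they can be taken from the maximum score estimator of \cite{manski-85}.

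\section{Concluding Remarks}\label{section-conclusion}

The unweighted QMLE needs linearity in expectation if it is to be slope consistent for all independent errors, and under heteroskedasticity it also needs $\cov(V,Y)>0$. With balancing weights, linearity is unnecessary: Manski's support conditions suffice for every independent error with choice probabilities in $(0,1)$.

The results have limits. Theorem~\ref{main} gives no rate, and its threshold $e^{-s}$ was chosen for the proof rather than for finite-sample performance. The estimators are not claimed to be semiparametrically efficient. Finally, \eqref{program} can be written as a quadratic program with a number of constraints polynomial in $n$, but the degree grows with $m$. We do not know whether cheaper weights have the same properties.

\appendix
\section*{Appendix: Mathematical Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

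Throughout, $C$ is a positive constant that does not depend on $n$ or $s$ and may change from line to line. Tangent lines at zero show that Assumption~\ref{link}(a) implies
\begin{equation}\label{growth}
-\ell(y,z)\ge\min(y,1-y)\,\big(|z|/C-C\big).
\end{equation}
Assumption~\ref{link}(b) implies, uniformly in $y\in[0,1]$,
\begin{equation}\label{smooth}
|\ell|\le C(1+z^2),\qquad|\dot\ell|\le C(1+|z|),\qquad\dot\ell^2\le C|\ell|,\qquad-\ddot\ell\ge1\{|z|\le1\}/C .
\end{equation}
The third bound is a case of the following fact, obtained by taking one gradient step: a function $g$ whose Hessian is bounded by $L$ satisfies
\begin{equation}\label{descent}
|\nabla g|^2\le2L\,(g-\inf g).
\end{equation}

\subsection{Proof of Theorem \ref{sign}}

By \eqref{growth}, $\E_\sigma|X|<\infty$. The function $Q_\sigma$ is finite and strictly concave. It can be differentiated under the expectation, because difference quotients of concave functions are monotone.

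\paragraph{Part (a):} For $\theta\ne0$, we have $\tilde X'\theta\ne0$ with positive probability. Since $\ell\le0$, Fatou's lemma and \eqref{growth} give $Q_\sigma(t\theta)\to-\infty$ as $t\to\infty$. The closed convex set $\{Q_\sigma\ge Q_\sigma(0)\}$ therefore contains no ray from the origin, and is compact. So a maximizer exists, and it is unique by strict concavity.

\paragraph{Part (b):} Let $L(c,r)=\E_\sigma\ell(\Pi(V),cV+r)$, the value of $Q_\sigma$ at $(c\alpha_0+r,c\beta_0')'$. For any $\theta$ there are $c,r$ with $\E_\sigma(\tilde X'\theta|V)=cV+r$, and Jensen's inequality gives $Q_\sigma(\theta)\le L(c,r)$. Hence $\theta_\sigma$ has the stated form, and $(c_\ast,r_\ast)$ is the unique maximizer of $L$.

Let $r_0$ solve $F(r_0)=\E_\sigma\Pi(V)$. At $(0,r_0)$ we have $\partial_rL=0$ and $\partial_cL=a(r_0)\kappa_\sigma$. If $\kappa_\sigma=0$, this point is the maximizer and $c_\ast=0$. Otherwise it is not, and concavity gives
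\[
0<L(c_\ast,r_\ast)-L(0,r_0)\le c_\ast a(r_0)\kappa_\sigma .
\]

\paragraph{Part (c):} Let $h$ be continuously differentiable with compact support, and suppose that
\begin{equation}\label{two}
\E_\sigma a(V)h(V)=\E_\sigma a(V)h(V)V=0 .
\end{equation}
For small $t>0$, $\Pi=F+th$ is a distribution function with a positive continuous density. For this $\Pi$, \eqref{two} says that $(c,r)=(1,0)$ maximizes $L$. Since $\beta_\sigma$ is a multiple of $\beta_0$, it follows that $\theta_\sigma=(\alpha_0,\beta_0')'$. The first order condition for $Q_\sigma$ then gives $\E_\sigma a(V)h(V)X=0$.

A linear functional that vanishes on the common kernel of two others is a linear combination of them. So there are $d_0,d_1\in\R^m$ with $\E_\sigma a(V)h(V)(X-d_0-d_1V)=0$ for all continuously differentiable $h$ with compact support. As $a$ is positive and continuous, $\E_\sigma(X|V)=d_0+d_1V$. \qed

\subsection{Proof of Lemma \ref{balance}}

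Write $Nh(x)=\int h\,dN(x,\cdot)$, so that $\nu_nh=P_nNh$. We take $u=0$ outside $K$.

We use three facts from \cite{vdv-wellner-96}. First, $\mathcal A$ is a Vapnik--Chervonenkis class, so under every probability measure its indicators have $L^1$ and $L^2$ covering numbers at radius $\delta\le1$ of at most $(C/\delta)^C$ (Theorem~2.6.4). Second, a class with such covering numbers in $L^1$, relative to an integrable envelope, obeys the uniform strong law (Theorem~2.4.3). Third, if a class $\mathcal F$ has such covering numbers in $L^2$, relative to an envelope $E\in L^2(P)$, then
\begin{equation}\label{maximal}
\limsup_{n\to\infty}\E\sup_{f\in\mathcal F}\sqrt n\,|(P_n-P)f|\le C\|E\|_{L^2(P)}\int_0^{\delta}\sqrt{1+\log(1/t)}\,dt,
\end{equation}
where $\delta=\sup_{\mathcal F}\|f\|_{L^2(P)}/\|E\|_{L^2(P)}$. This is Theorem~2.14.1 combined with the uniform law for the squares of the members of $\mathcal F$. Suprema over $\mathcal A$ are measurable, because its indicators are pointwise limits of those defined by rational half-spaces.

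The covering bounds are preserved when we apply a kernel $M$ of mass at most one, since $\int(Mh)^2d\varrho\le\int M(h^2)\,d\varrho$ for every measure $\varrho$. They are also preserved, relative to the envelope $u$, when we multiply by $u$. The same holds in $L^1$.

For part (a), use the weights $\omega_i=u(X_i)$. The uniform strong law for $\{u1_A\}$ and $\{N1_A\}$ gives $\Delta_n(\omega)\to0$. Also $\|\omega\|_n^2/n\le(\max_iu(X_i)/n)P_nu\to0$ almost surely, because $Pu<\infty$. Part (b) takes two steps.

\paragraph{Step 1:} We show that
\begin{equation}\label{value}
n\Delta_n(\hat\omega)^2+\|\hat\omega\|_n^2\le Pu^2+o_p(1).
\end{equation}
Partition $K$ into finitely many Borel cells $E_1,\dots,E_J$ of positive $\nu$-measure. Let $\bar h=\sum_j1_{E_j}\nu(h1_{E_j})/\nu(E_j)$ and $d_A=1_A-\overline{1_A}$. Consider the trial weights that vanish outside $K$ and equal
\[
\omega_i=t_j\,u(X_i)\quad\text{for }X_i\in E_j,\qquad t_j=\frac{\nu_n(E_j)}{P_n(u1_{E_j})}.
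\]
They are well defined with probability tending to one. We have $t_j=1+O_p(n^{-1/2})$, so $\|\omega\|_n^2\to_pPu^2$. These weights balance each cell exactly, and therefore
\begin{equation}\label{trial}
\frac1n\sum_i\omega_i1_A(X_i)-\nu_n(A)=P_n(ud_A-Nd_A)+\sum_j(t_j-1)P_n(ud_A1_{E_j}).
\end{equation}
Since $P(ud_A1_{E_j})=0$, the last sum is $o_p(n^{-1/2})$ uniformly in $A$.

The functions $ud_A-Nd_A$ have mean zero and envelope $1+u$. As $h\mapsto\bar h$ is given by a kernel, their covering numbers obey a bound $(C/\delta)^C$ that does not depend on the partition. For every $t>0$,
\[
P(Nd_A)^2\le\nu d_A^2,\qquad P(ud_A)^2\le t\,\nu d_A^2+Pu^21\{u>t\}.
\]
We can make $\sup_A\nu d_A^2$ arbitrarily small. To do so, take the partition generated by a fine finite net of $\mathcal A$ in $L^2(\nu)$, merge the null cells into another cell, and note that $h\mapsto\bar h$ is an orthogonal projection in $L^2(\nu)$. By \eqref{maximal} and \eqref{trial}, for each $\eta>0$ some partition then gives $\limsup_n\mathbb P\{\sqrt n\Delta_n(\omega)>\eta\}\le\eta$. Since $\hat\omega$ solves \eqref{program}, this proves \eqref{value}.

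\paragraph{Step 2:} Let $g$ be a finite linear combination of indicators of sets in $\mathcal A$. By \eqref{value}, $\Delta_n(\hat\omega)\to_p0$, so $n^{-1}\sum_i\hat\omega_ig(X_i)\to_p\nu g=P(ug)$. Identify a function with its vector of sample values. Expanding the square and using \eqref{value}, we obtain
\[
n\Delta_n(\hat\omega)^2+\|\hat\omega-g\|_n^2\le P(u-g)^2+o_p(1).
\]
Also $\|u-g\|_n^2\to_pP(u-g)^2$. It remains to see that $P(u-g)^2$ can be made arbitrarily small. If $\psi\in L^2(P)$ vanishes outside $K$ and is orthogonal to all such $g$, the signed measure $\psi\,dP$ vanishes on all half-spaces. Its Fourier transform is then zero, so $\psi=0$. Hence $u$ lies in the closure of the functions $g$. \qed

\medskip
We record two consequences of part (b). If $\psi$ is measurable and bounded for $x\in K$, then
\begin{align}
\frac1n\sum_i\hat\omega_i\psi(D_i,X_i)&\to_p\E\,u(X)\psi(D,X),\label{lln}\\
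\frac1{\sqrt n}\sum_i\big(\hat\omega_i-u(X_i)\big)\psi(X_i)\big(D_i-\Pi(V_i)\big)&\to_p0 .\label{noise}
\end{align}
The first follows from the Cauchy--Schwarz inequality. In the second, conditionally on the covariates, the sum has mean zero and variance at most $C\|\hat\omega-u\|_n^2$.

\subsection{Proof of Theorem \ref{main}}

Since $\tau>0$, Lemma~\ref{balance}(a) applies to each target \eqref{wide}. So for almost every sequence of covariates, $s=s_n\to\infty$ and $\epsilon_n(s)\le e^{-s}$ for all large $n$. Also $p_n=P_n\{W\in B\}\to p_B$, and the empirical law $G_n$ of those $W_i$ that lie in $B$ converges weakly to $G$. Fix such a sequence. It suffices to prove convergence in conditional probability.

The construction is unchanged when $Z$ is replaced by $-Z$, so assume $\beta_{0,m}>0$. In this proof let $\gamma_0=\beta_{0,-m}/\beta_{0,m}$, $T=Z+W'\gamma_0$ and $\Pi_0(t)=\Pi(\alpha_0+\beta_{0,m}t)$. Write the fitted index as $r+cT+b'W$, with parameter $\vartheta=(r,c,b')'$. The slope is then $\beta=((c\gamma_0+b)',c)'$, and we must show that $\hat c>0$ with probability tending to one and that $\hat b/\hat c\to_p0$. Define the nonnegative convex function
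\[
R_n(\vartheta)=-\iint\ell\big(\Pi_0(t),r+ct+b'w\big)\,k_s(t-w'\gamma_0)\,dt\,dG_n(w).
\]
Step 1 shows that $\hat\vartheta$ nearly minimizes $R_n$. Steps 2 and 3 show that all near minimizers have the right direction.

\paragraph{Step 1:} For large $n$, we have $k_s(t-w'\gamma_0)\ge1/(2s)$ when $|t|\le1$ and $w\in B$. The functions
\[
\vartheta\mapsto\int\!\!\int_{-1}^1\min\big(\Pi_0(t),1-\Pi_0(t)\big)\,|r+ct+b'w|\,dt\,dG_n(w)
\]
converge uniformly on the unit sphere to a norm, because $\Sigma$ is nonsingular. So \eqref{growth} gives $R_n(\vartheta)\ge(|\vartheta|/C-C)/s$. Since $R_n(0)\le C$, for large $n$ we have
\begin{equation}\label{coercive}
R_n(\vartheta)\ge R_n(0)+1\quad\text{whenever }|\vartheta|\ge s^2 .
\end{equation}

Now let $|\vartheta|\le s^2$. On $K_s$ the fitted index is at most $Cs^3$ in absolute value. On that range the monotone functions $\ell(0,\cdot)$ and $\ell(1,\cdot)$ have supremum and variation at most $Cs^6$, by \eqref{smooth}. Apply \eqref{koksma} to the two terms of
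\[
\ell(\Pi_0(T),\cdot)=\Pi_0(T)\ell(1,\cdot)+\big(1-\Pi_0(T)\big)\ell(0,\cdot).
\]
It shows that the conditional mean of $Q_n(\vartheta)$ is within $Cs^6\Delta_n(\hat\omega)\le Cs^6e^{-s}$ of $-p_nR_n(\vartheta)$. The conditional standard deviation is at most $Cs^6\|\hat\omega\|_n/\sqrt n\le Cs^6e^{-s}$.

Since $n^{-1}\sum_i\hat\omega_i\le1+\Delta_n(\hat\omega)\le2$, both $Q_n$ and $R_n$ are $Cs^4$-Lipschitz on the ball $|\vartheta|\le s^2$. This ball has an $s^{-9}$-net whose size is polynomial in $s$. Chebyshev's inequality and a union bound over the net give
\[
\sup_{|\vartheta|\le s^2}\big|Q_n(\vartheta)+p_nR_n(\vartheta)\big|\le s^{-4}
\]
with conditional probability tending to one. On this event, \eqref{coercive} shows that the concave function $Q_n$ is smaller on the boundary of the ball than at the origin. Hence $\hat\vartheta$ exists, lies in the ball, and satisfies
\begin{equation}\label{near}
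R_n(\vartheta)\le\min R_n+Cs^{-4}.
\end{equation}
It remains to prove that every deterministic sequence $\vartheta_n=(r,c,b')'$ satisfying \eqref{near} has $c>0$ eventually and $b/c\to0$.

\paragraph{Step 2:} We show that
\begin{equation}\label{apriori}
R_n(\vartheta_n)\to0,\qquad c>0\ \text{ eventually},\qquad\frac{1+|r|+|b|}{cs}\to0 .
\end{equation}
For fixed $L>0$, the substitution $t=sy$, Assumption~\ref{limits} and dominated convergence give
\[
R_n(0,L/s,0)\to-\int\ell\big(1\{y>0\},Ly\big)k(y)\,dy .
\]
The right side tends to zero as $L\to\infty$. So $\min R_n\to0$, and $R_n(\vartheta_n)\to0$.

Fix $\delta\in(0,1/4)$. For large $n$, we have $\Pi_0\ge1/2$ on $[\delta s,2\delta s]$ and $\Pi_0\le1/2$ on $[-2\delta s,-\delta s]$. On both intervals $k_s(t-w'\gamma_0)\ge1/(4s)$ for $w\in B$. Jensen's inequality on each interval gives
\[
R_n(\vartheta_n)\ge-\frac\delta8\int\Big[\log F\big(r+b'w+\tfrac32\delta cs\big)+\log\Big(1-F\big(r+b'w-\tfrac32\delta cs\big)\Big)\Big]dG_n(w).
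\]
Since the left side tends to zero, the first argument of $F$ is at least $1$ and the second at most $-1$, with $G_n$-probability tending to one. That is,
\[
G_n\big\{w:\ 1+|r+b'w|\le\tfrac32\delta cs\big\}\to1 .
\]
In particular, $\tfrac32\delta cs\ge1$ for large $n$. As $B$ is bounded and $\Sigma$ is nonsingular,
\[
(r^2+|b|^2)/C\le\int(r+b'w)^2dG_n(w)\le\big(\tfrac32\delta cs\big)^2+o(1)\,(r^2+|b|^2).
\]
Thus $1+|r|+|b|\le C\delta cs$ for large $n$, with $C$ independent of $\delta$. This proves \eqref{apriori}.

\paragraph{Step 3:} Put
\[
\dot\ell_w(t)=\dot\ell\big(\Pi_0(t),r+ct+b'w\big),\qquad\zeta_w(t)=k_s(t-w'\gamma_0)^{1/2},\qquad\psi(w)=\int\dot\ell_w\,\zeta_w^2\,dt .
\]
The gradient of $R_n$ in $(r,b)$ at $\vartheta_n$ is $-\int\psi(w)(1,w')'dG_n(w)$. The Hessian in $(r,b)$ is bounded by $C$ everywhere. So this gradient is $O(s^{-2})$, by \eqref{descent} and \eqref{near}. Let $w_1,w_2$ be independent draws from $G_n$, with expectation $\E_n$, and let $\xi=b'(w_1-w_2)$. Then
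\begin{equation}\label{foc}
\big|\E_n\,\xi\big(\psi(w_1)-\psi(w_2)\big)\big|=2\big|b'\cov_{G_n}(w,\psi(w))\big|\le C|b|s^{-2}.
\end{equation}
Abbreviating the subscript $w_j$ by $j$, we have $\psi(w_1)-\psi(w_2)=I_1+I_2$, where
\[
I_1=\int(\dot\ell_1-\dot\ell_2)\,\zeta_1\zeta_2\,dt,\qquad
I_2=\int(\dot\ell_1\zeta_1+\dot\ell_2\zeta_2)(\zeta_1-\zeta_2)\,dt .
\]

The function $k_s^{1/2}$ is $Cs^{-3/2}$-Lipschitz and has support of length $2s$. Hence $\int(\zeta_1-\zeta_2)^2dt\le Cs^{-2}$. By the third bound in \eqref{smooth}, $\E_n\int\dot\ell_j^2\zeta_j^2\,dt\le CR_n(\vartheta_n)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{remainder}
\E_n|\xi I_2|\le C|b|\,R_n(\vartheta_n)^{1/2}/s .
\end{equation}

For $I_1$, put $v_y=r+b'w_2+y\xi$, so that
\[
-\xi I_1=\xi^2\int_0^1\!\!\int-\ddot\ell\big(\Pi_0(t),ct+v_y\big)\,\zeta_1\zeta_2\,dt\,dy .
\]
The set $\{t:|ct+v_y|\le1\}$ is an interval of length $2/c$. By \eqref{apriori}, its points satisfy $|t|=o(s)$ uniformly in $w_1,w_2\in B$ and $y\in[0,1]$. So $\zeta_1\zeta_2\ge1/(2s)$ on it for large $n$. The last bound in \eqref{smooth} and the nonsingularity of $\Sigma$ give
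\begin{equation}\label{curvature}
-\E_n\,\xi I_1\ge\frac{\E_n\xi^2}{Ccs}\ge\frac{|b|^2}{Ccs}.
\end{equation}
Combining \eqref{foc}, \eqref{remainder} and \eqref{curvature}, we conclude that
\[
\frac{|b|}c\le C\Big(R_n(\vartheta_n)^{1/2}+\frac1s\Big)\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{normal}}

By \eqref{lln}, $Q_n(\theta)\to_pQ_\sigma(\theta)$ for each $\theta$. Under an elliptical law, $\E_\sigma(X|V)$ is affine in $V$. Part (a) thus follows from Theorem~\ref{sign} and the concavity theorem.

Since $K$ is bounded and $\ddot\ell$ is continuous, \eqref{lln} shows that $-\ddot Q_n\to_pH$ uniformly on shrinking neighborhoods of $\theta_\sigma$. The matrix $H$ is positive definite. Let $\rho(v)=\dot\ell(\Pi(v),c_\ast v+r_\ast)$. Then
\[
\dot Q_n(\theta_\sigma)=\frac1n\sum_i\hat\omega_i\,a(V_{\ast i})\big(D_i-\Pi(V_i)\big)\tilde X_i+\frac1n\sum_i\hat\omega_i\,\rho(V_i)\tilde X_i .
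\]
The first order condition for $\theta_\sigma$ is $\E_\sigma\rho(V)\tilde X=0$. In part (b), each coordinate of $\rho(V)\tilde X$ agrees on $K$ with a product of the kind in \eqref{koksma}, with factors of bounded variation. The second sum is therefore $O(\Delta_n(\hat\omega))=o_p(n^{-1/2})$. In the first sum, \eqref{noise} lets us replace $\hat\omega_i$ by $u(X_i)$. Hence $\sqrt n\dot Q_n(\theta_\sigma)\to_dN(0,\Omega)$, and (b) follows by expanding $\dot Q_n(\hat\theta)=0$ about $\theta_\sigma$.

For (c), Lemma~\ref{balance}(b) gives $n^{-1}\sum_i|\hat\omega_i^2-u(X_i)^2|\to_p0$. The first claim then follows from part (a), the continuity of $\dot\ell$, the law of large numbers, and
\[
\E\big(\dot\ell(D,V_\ast)^2\big|X\big)=a(V_\ast)^2\,\Pi(V)\big(1-\Pi(V)\big)+\rho(V)^2 .
\]
The second claim was shown above. \qed

\subsection{Proof of Theorem \ref{necessary}}

Assume (i). The weights of Theorem~\ref{normal} are regular, by Lemma~\ref{balance}(b) and \eqref{lln}. For strictly increasing $\Pi$ we have $\kappa_\sigma>0$, so Theorem~\ref{normal}(a) gives (ii). The converse takes two steps.

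\paragraph{Step 1:} Assume (ii) and set $\alpha_0=0$. The pairs $(\beta_0,\Pi)$ allowed in (ii) form a separable space under the Euclidean and supremum norms. Choose a countable dense subset. By a diagonal argument, there is a subsequence of sample sizes along which, for almost every sequence of covariates, three things hold: the regularity conditions are eventually satisfied, $P_n$ converges weakly to $P$, and the QMLE is slope consistent in conditional probability for every pair in the countable set. Fix one such sequence of covariates.

Along a further subsequence, the measures $n^{-1}\sum_i\omega_i\delta_{X_i}$ converge weakly to a finite measure $\sigma$ on $K$, and $\int\tilde x\tilde x'd\sigma$ is nonsingular. After rescaling the weights by a constant, $\sigma$ is a probability measure. For bounded continuous $g$, the Cauchy--Schwarz inequality gives $|\sigma g|\le C\|g\|_{L^2(P)}$. By the Riesz representation theorem, $\sigma$ has a density in $L^2(P)$.

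For each pair in the countable set and each $\theta$, the conditional mean of $Q_n(\theta)$ converges to $Q_\sigma(\theta)$, and the conditional variance is $O(1/n)$. So $\hat\theta\to\theta_\sigma$ in conditional probability, and $\beta_\sigma$ must be a multiple of $\beta_0$. For fixed $\theta$, $Q_\sigma(\theta)$ is continuous in $(\beta_0,\Pi)$. By the concavity theorem, so is $\theta_\sigma$. Hence $\beta_\sigma$ is a multiple of $\beta_0$ for all pairs.

\paragraph{Step 2:} By Theorem~\ref{sign}(c), $\E_\sigma(X|v'X)$ is affine in $v'X$ for every $v\ne0$. This characterizes elliptical laws \citep{eaton-86}, and we recall the argument. After an affine change of variables, $\sigma$ has mean zero and identity covariance matrix. Then $\E_\sigma(X|v'X)=vv'X$ for unit vectors $v$. The gradient of the characteristic function at $tv$ is therefore parallel to $v$. So the characteristic function is constant on spheres about the origin, and the law is spherically symmetric. \qed

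\subsection{Proof of Theorem \ref{iterated}}

The target \eqref{gauss} has $u(x)=1_B(w)q(z)/\tau(z|w)$, so Lemma~\ref{balance}(b) applies. Theorem~\ref{sign} with a single standard normal covariate shows that $(c_\ast,r_\ast)$ exists and that $c_\ast\ne0$. With $\rho(t)=\dot\ell(\Pi_0(t),c_\ast t+r_\ast)$, its first order conditions are
\begin{equation}\label{orth}
\int\rho(t)\varphi(t)\,dt=\int t\rho(t)\varphi(t)\,dt=0 .
\end{equation}
Use the regressors $X^\circ=(1,T,W_c')'$ with coefficients $\vartheta=(r,c,b')'$, and put $\vartheta_\ast=(r_\ast,c_\ast,0')'$. If $\hat\vartheta(\gamma)$ is the QMLE with weights $\hat\omega_ie_\gamma(X_i)$, then $M_n(\gamma)=\gamma_0+\hat b(\gamma)/\hat c(\gamma)$. The score at $\vartheta_\ast$ is
\[
S_n(\gamma)=\frac1n\sum_i\hat\omega_i\,e_\gamma(X_i)\,\dot\ell(D_i,c_\ast T_i+r_\ast)X_i^\circ .
\]
Under the probability measure $e_{\gamma_0}\,d\nu/p_B$, the variable $T$ is standard normal and independent of $W\sim G$. Write $\E_\ast$ for expectation under this measure. For $w\in B$ and bounded $\gamma$, the function $e_\gamma$ and its first two derivatives in $\gamma$ are at most $Ce^{-z^2/8}$ in norm. Together with \eqref{smooth}, this makes all functions to which we apply \eqref{lln} and \eqref{noise} bounded on $K$.

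\paragraph{Step 1:} We show that
\begin{equation}\label{score}
S_n(\gamma_0)=\frac1n\sum_iu(X_i)e_{\gamma_0}(X_i)\,a(c_\ast T_i+r_\ast)\big(D_i-\Pi(V_i)\big)X_i^\circ+o_p(n^{-1/2}).
\end{equation}
By \eqref{noise}, it suffices to show that $n^{-1}\sum_i\hat\omega_ih(X_i)=o_p(n^{-1/2})$ for $h=1_Ke_{\gamma_0}\rho(T)X^\circ$. Integrating first in $z$ and using \eqref{orth} gives $\nu_nh=0$.

Let $[y_0,y_1]$ contain the values of $w'\gamma_0$ on $B$, and let $g(t,y)=\sqrt2\exp(-t^2/2+(t-y)^2/4)$. On $K$,
\[
e_{\gamma_0}(X)=g(T,W'\gamma_0)=g(T,y_0)+\int_{y_0}^{y_1}1\{W'\gamma_0\ge y\}\,\partial_yg(T,y)\,dy .
\]
For $j=0,1$, the functions $t^j\rho(t)g(t,y_0)$ and $t^j\rho(t)\partial_yg(t,y)$ have $\|\cdot\|_{\rm v}$ bounded uniformly in $y\in[y_0,y_1]$. Indeed, each has the form $\Pi_0g_1+(1-\Pi_0)g_0$, where $g_0$, $g_1$ and their derivatives have Gaussian decay. The coordinates of $W_c$ are bounded on $K$. So each coordinate of $h$ is a mixture, of finite total mass, of products as in \eqref{koksma} with bounded norms. The weighted average of $h$ is therefore $O(\Delta_n(\hat\omega))=o_p(n^{-1/2})$.

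\paragraph{Step 2:} Choose $\delta_n\to0$ with $\sqrt n\delta_n\to\infty$ and $\mathbb P\{|\tilde\gamma-\gamma_0|\le\delta_n\}\to1$. All remainders below are uniform in $|\gamma-\gamma_0|\le\delta_n$. The gradient of $e_\gamma(X)$ at $\gamma_0$ is $-TWe_{\gamma_0}(X)$. Taylor's theorem and \eqref{lln} give
\begin{equation}\label{taylor}
S_n(\gamma)=S_n(\gamma_0)+\big(\Gamma+o_p(1)\big)(\gamma-\gamma_0),\qquad\Gamma=-p_B\E_\ast\,T\rho(T)X^\circ W' .
\end{equation}
The last $m-1$ rows of $\Gamma$ vanish, by independence and \eqref{orth}.

The contribution $e_\gamma\ddot\ell X^\circ X^{\circ\prime}$ of an observation to the Hessian is continuous in $(\vartheta,\gamma)$, uniformly on $K$. By \eqref{lln}, minus the Hessian of the weighted likelihood converges in probability, uniformly in $|\vartheta-\vartheta_\ast|\le\delta_n^{1/2}$, to
\[
H_\ast=-p_B\E_\ast\,\ddot\ell(\Pi_0(T),c_\ast T+r_\ast)X^\circ X^{\circ\prime}.
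\]
This matrix is positive definite and block diagonal, with last block $p_B\lambda\Sigma$. Since $S_n(\gamma)=O_p(\delta_n)$, concavity shows that, with probability tending to one, $\hat\vartheta(\gamma)$ exists within distance $\delta_n^{1/2}$ of $\vartheta_\ast$, and
\[
\hat\vartheta(\gamma)-\vartheta_\ast=\big(H_\ast^{-1}+o_p(1)\big)S_n(\gamma).
\]
Take the last $m-1$ coordinates, divide by $\hat c(\gamma)=c_\ast+o_p(1)$, and use \eqref{score} and \eqref{taylor}. With $\bar\iota_n=n^{-1}\sum_i\iota_i$, this gives
\begin{equation}\label{contract}
|M_n(\gamma)-\gamma_0-\bar\iota_n|\le\eta_n\big(n^{-1/2}+|\gamma-\gamma_0|\big)
\end{equation}
for some $\eta_n\to_p0$ that does not depend on $\gamma$.

\paragraph{Step 3:} The vector $\iota$ has mean zero and $|\iota|\le Cu(X)$, so $\sqrt n\,\bar\iota_n\to_dN(0,\E\,\iota\iota')$. With probability tending to one, $\eta_n\le1/2$, $|\bar\iota_n|+n^{-1/2}\le\delta_n/2$ and $|\tilde\gamma-\gamma_0|\le\delta_n$. On this event, \eqref{contract} shows that all iterates stay within $\delta_n$ of $\gamma_0$, and that the $j$th iterate is within
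\[
2|\bar\iota_n|+n^{-1/2}+2^{-j}\delta_n
\]
of $\gamma_0$. For $j=\lceil\log_2n\rceil-1$ this is $O_p(n^{-1/2})$. One more application of \eqref{contract} gives $\hat\gamma-\gamma_0=\bar\iota_n+o_p(n^{-1/2})$. \qed

\end{document}
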